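# Hardness of Scheduling Chains of Unit Tasks on Multiprocessors with a Single Fast Processor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the non-preemptive scheduling of chains of unit tasks on one processor of speed $s>1$ and $m-1$ processors of speed 1, where $m$ is part of the input. For this platform, Chatzigiannakis, Giannoulis and Spirakis proposed the algorithm "Remnants" and stated that its makespan is at most $T_{opt}+1/s$. We prove that the problem is strongly NP-hard. When $s$ is an integer given in the input, no polynomial algorithm has additive error below $1/s$ unless P = NP. The problem stays NP-hard when $s$ is any *fixed* irrational algebraic number, such as $\sqrt2$.

We then examine round-based schedules, in which slow tasks start at integer times, as they do in "Remnants". For every integer $s\ge3$, the best additive error that such schedules can guarantee is exactly 1, so the stated bound does not hold. For a fixed algebraic $s$, finding a shortest round-based schedule takes polynomial time if $s$ is rational and is NP-hard otherwise.

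## 1 Introduction

A simple way to build an asymmetric chip is to place one powerful core next to many small ones. The large core shortens the sequential parts of a program, and the small cores supply throughput. In the model of Hill and Marty [11], for example, a core made from the resources of $h$ small cores has speed $\sqrt h$. Such a platform differs from a symmetric one in a single processor, so one may hope that it is almost as easy to schedule.

We consider one *fast* processor of speed $s>1$ and $m-1$ *slow* processors of speed 1. The program consists of $r$ chains of unit tasks, with lengths $l_1,\dots,l_r$ and $n$ tasks in total. A task takes time $1/s$ on the fast processor and time 1 on a slow one, and we call it fast or slow accordingly. There is no preemption, and a chain changes processor between tasks at no cost. Since the tasks are identical, a schedule just gives chain $i$ a set of $l_i$ processor slots that do not overlap in time. The minimum makespan is $T_{opt}$. The input lists every task, so all our hardness results hold in the strong sense.

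We call the interval $[z-1,z]$ *round* $z$. A schedule is *round-based* if every slow task occupies a round.

Chatzigiannakis, Giannoulis and Spirakis [2] singled out this platform. Their round-based algorithm "Remnants" is formulated for integer $s$, and their Theorem 5 states that its makespan is at most $T_{opt}+1/s$. They do not determine the complexity of the problem. We ask whether the term $1/s$ can be removed.

On identical processors, chains and even trees of unit tasks can be scheduled optimally in polynomial time [12]. Chains are also easy on two processors of different speeds [1], and on any number of such processors if preemption is allowed [9]. The closest earlier work is by Kubiak, Penz and Trystram [15]. They proved strong NP-hardness for chains when the processors and their speeds are part of the input, and they gave a heuristic with a bound on its absolute error. We have not examined which platforms their reduction produces, but to our knowledge no hardness result for chains of unit tasks was known with speeds fixed in advance.

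For general precedence graphs, any factor below 2 is NP-hard already on identical processors [13]. Under a hypothesis on layered graphs, any factor below 3 is hard for two speeds and arbitrary task lengths [6]. These reductions encode the hard problem in the precedence graph and do not apply to chains.

Section 2 shows that a single fast processor makes the scheduling of chains NP-hard, even if its speed is a fixed irrational algebraic number. The reason is that passing the fast processor from one chain to another costs a slow slot, unless it happens at an integer time. The integer times at which this is possible act as the walls of bins. For irrational $s$, the continued fraction of $s$ supplies bins of unbounded size.

Section 3 refutes the bound stated for "Remnants" and gives, for integer $s$, a round-based algorithm with additive error at most 1. For $s\ge3$ no round-based algorithm has a better guarantee. The section ends with the dichotomy between rational and irrational speeds for round-based schedules.

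## 2 Hardness of Scheduling with a Single Fast Processor

We reduce from 3-Partition, which is strongly NP-complete [7]. An instance consists of integers $C$ and $w_1,\dots,w_{3t}$, written in unary, with $C/4<w_i<C/2$ and $\sum_i w_i=tC$. The question is whether the $w_i$ can be divided into $t$ groups of sum $C$. Such groups are necessarily triples. After doubling all numbers we may assume $w_i\ge2$.

The reduction uses a period of $b$ rounds in which the fast processor executes $a$ tasks.

**Definition 1.** A pair $(a,b)$ of positive integers is *$t$-rigid* for $s$ if:

- **(R1)** $0\le sb-a<1/t$.
- **(R2)** Whenever $(ta,tb)$ is a sum of $p\ge t$ integer pairs $(u,z)$ with $z\ge1$ and $u\le sz$, we have $p=t$ and every pair equals $(a,b)$.

Suppose that $(a,b)$ is $t$-rigid and $a-b\ge2C$. Put
$$B=a-b+1,\qquad H=tb.$$
Add $t$ numbers $w_{3t+1}=\dots=w_{4t}=B-C$. All $4t$ numbers sum to $tB$, and each new number exceeds $B/2$. Hence, in any division into $t$ groups of sum $B$, each group contains exactly one new number. Such a division therefore exists if and only if the 3-Partition instance is solvable, and its groups have four members.

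For an integer $P\ge0$, the scheduling instance has $m=4t+P$ processors and the following $r=m+3$ chains:

- $4t$ *item chains*, of lengths $H+w_i-1$;
- three *short chains*, each of length $t$;
- $P$ *padding chains*, each of length $H$.

By (R1) we have $\lfloor sH\rfloor=ta$. The number of tasks is thus
$$n=mH+t(B-1)=(m-1)H+\lfloor sH\rfloor. \tag{1}$$

**Lemma 1.** If the 3-Partition instance is solvable, there is a round-based schedule of makespan $H$.

**Proof.** Give each of the $t$ groups its own period of $b$ consecutive rounds. We describe one period, measuring time from its start. Rename the numbers of its group $w_1,\dots,w_4$, and let $W_j=w_1+\dots+w_j$, so that $W_0=0$ and $W_4=B$.

The function $\psi(u)=u-\lceil u/s\rceil$ grows by 0 or 1 when $u$ grows by 1. Also $\psi(0)=0$ and $\psi(a)\ge a-b=B-1$. So there are integers $0<u_1<u_2<u_3<a$ with $\psi(u_j)=W_j-1$. Put $c_j=\lceil u_j/s\rceil$ for $j=1,2,3$, and put $(u_0,c_0)=(0,1)$ and $(u_4,c_4)=(a,b)$. Then $c_0\le\dots\le c_4$ and
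$$u_j-c_j=W_j-1\qquad(j=0,\dots,4).$$

The $j$-th chain of the group runs $u_j-u_{j-1}$ fast tasks during $[u_{j-1}/s,\,u_j/s]$. This interval lies within rounds $c_{j-1},\dots,c_j$, and we call the chain *absent* in these rounds. It runs a slow task in every other round of $[0,H]$. Its number of tasks is
$$H+(u_j-u_{j-1})-(c_j-c_{j-1}+1)=H+w_j-1.$$
For $j=1,2,3$, the $j$-th short chain runs a slow task in round $c_j$ of each period. The padding chains run a slow task in every round.

In round $z$ of a period, the number of absent chains is $1+|\{j\in\{1,2,3\}:c_j=z\}|$. This is one more than the number of short chains that run in the round. Hence every round has exactly $4t+P-1=m-1$ slow tasks. ∎

**Lemma 2.** If any schedule has makespan at most $H$, the 3-Partition instance is solvable.

**Proof.** By (1), every slow processor executes exactly $H$ tasks and the fast processor executes exactly $ta$. In particular the schedule is round-based.

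Call an integer time a *cut* if it is not in the interior of a fast task. The cuts divide $[0,H]$ into $p$ *blocks*. Let block $\beta$ contain $z_\beta$ rounds and $u_\beta$ fast tasks. Then $u_\beta\le sz_\beta$, and the pairs $(u_\beta,z_\beta)$ sum to $(ta,tb)$.

Let $S_\beta$ be the set of item chains that have a fast task in $\beta$. For $i\in S_\beta$, let $f_{i\beta}$ be the number of these tasks, and let $d_{i\beta}$ be the number of rounds that they overlap in positive length. Let $e_\beta$ be the number of fast tasks in $\beta$ that belong to short or padding chains.

Form a bipartite graph with the rounds of $\beta$ on one side. On the other side put the chains of $S_\beta$ and, as separate vertices, the $e_\beta$ other fast tasks. Join each chain to the $d_{i\beta}$ rounds just counted, and each of the other tasks to the rounds that it overlaps.

There is no cut inside $\beta$, so any two consecutive rounds of $\beta$ have a common neighbour. The graph is therefore connected and has at least $z_\beta+|S_\beta|+e_\beta-1$ edges. A single fast task overlaps at most two rounds, so
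$$\sum_{i\in S_\beta}d_{i\beta}\ge z_\beta+|S_\beta|-e_\beta-1.$$
Since $\sum_{i\in S_\beta}f_{i\beta}=u_\beta-e_\beta$, we get
$$\sum_{i\in S_\beta}(f_{i\beta}-d_{i\beta}+1)\le u_\beta-z_\beta+1. \tag{2}$$

An item chain has at most one slow task per round, and none in a round that one of its fast tasks overlaps. Its length is $H+w_i-1$, so
$$\sum_{\beta:\,i\in S_\beta}(f_{i\beta}-d_{i\beta})\ge w_i-1. \tag{3}$$
Let $\mu_i$ be the number of terms in this sum. As $w_i\ge2$, we have $\mu_i\ge1$. Adding (2) over all blocks and applying (3) gives
$$tB+\sum_i(\mu_i-1)\le t(a-b)+p=tB-t+p.$$

Thus $p\ge t$. By (R2), $p=t$ and every block has $(u_\beta,z_\beta)=(a,b)$. The last display now forces $\mu_i=1$ for all $i$, so the sets $S_\beta$ partition the item chains. By (2) and (3), $\sum_{i\in S_\beta}w_i\le B$ for each of the $t$ blocks. The total is $tB$, so all these sums equal $B$. ∎

For integer $s$, call $[(k-1)/s,\,k/s]$ *tick* $k$. Every task lasts a whole number of ticks. Rounding all start times down to multiples of $1/s$ therefore keeps a schedule feasible, and keeps it round-based if it was so. For integer $s$ we assume from now on that tasks are aligned with ticks.

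**Theorem 1.** Minimizing the makespan of chains with a single fast processor is strongly NP-hard, even for $r=m+3$, in each of the following cases:

1. $s$ is an integer given in the input.
2. $s$ is a rational number given in the input and restricted to any fixed nonempty open subinterval of $(1,\infty)$.

In case 1, unless P = NP, no polynomial algorithm always finds a schedule of makespan $T<T_{opt}+1/s$.

**Proof.** If $s=a/b$ in lowest terms, then $(a,b)$ is $t$-rigid for every $t$. Indeed, (R1) is clear. In (R2), the inequalities $u\le sz$ add up to an equality, so each of them is an equality. Each $z$ is then a positive multiple of $b$, and (R2) follows.

In case 1 take $b=1$ and $a=s=2C+1$. In case 2 fix rationals $\sigma<\sigma'$ in the interval. Let $b$ be the least power of two that exceeds $\max\{1,\,2/(\sigma'-\sigma),\,2C/(\sigma-1)\}$. Choose an odd $a$ between $\sigma b$ and $\sigma'b$, and put $s=a/b$.

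In both cases $a-b\ge2C$ and $a=O(C)$. With $P=0$ the instance has polynomial size, and Lemmas 1 and 2 prove hardness. In case 1, $T_{opt}$ is a multiple of $1/s$, so an error below $1/s$ would decide whether $T_{opt}\le H$. ∎

### 2.1 A continued fraction approach for a fixed speed

In Theorem 1 the bin size is written into the speed. We now fix $s$, and obtain bins of all the sizes we need from rational approximations of $s$.

Let $s>1$ be irrational, with continued fraction convergents $a_k/b_k$, $k\ge0$. We use the following standard facts [14].

- The convergents are distinct, and $1=b_0\le b_1<b_2<\cdots$.
- They lie below $s$ for even $k$ and above $s$ for odd $k$.
- $a_{k+1}b_k-a_kb_{k+1}=(-1)^k$ and $|sb_k-a_k|<1/b_{k+1}$.

**Lemma 3.** If $k\ge2$ is even and $b_k\ge t$, then $(a_k,b_k)$ is $t$-rigid for $s$.

**Proof.** Condition (R1) holds because $0<sb_k-a_k<1/b_{k+1}<1/t$. For (R2), consider the linear forms
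$$F_-(u,z)=a_{k-1}z-b_{k-1}u,\qquad F_+(u,z)=a_{k+1}z-b_{k+1}u.$$
Both take the value 1 at $(a_k,b_k)$. Since $a_{k\pm1}/b_{k\pm1}>s$, both are positive, and hence at least 1, at every integer pair with $z\ge1$ and $u\le sz$.

Suppose $p\ge t$ such pairs sum to $(ta_k,tb_k)$. The values of each form at these pairs sum to $t$. So $p=t$, and both forms equal 1 at every pair. The forms are linearly independent, so every pair is $(a_k,b_k)$. ∎

**Theorem 2.** Let $s>1$ be a fixed irrational algebraic number. Minimizing the makespan of chains on one processor of speed $s$ and $m-1$ processors of speed 1 is strongly NP-hard, even for $r=m+3$. Moreover, for every fixed $\varepsilon>0$, no polynomial algorithm guarantees $T\le T_{opt}+n^{-\varepsilon}$ unless P = NP.

**Proof.** Let $s$ have degree $D$. By Liouville's theorem [14], there is a constant $0<\kappa\le1$ such that
$$|sz-u|\ge\kappa/z^{D-1}\qquad\text{for all integers } u \text{ and } z\ge1. \tag{4}$$
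In particular $b_{k+1}<b_k^{D-1}/\kappa$.

Take the least even $k\ge2$ with $b_k\ge t$ and $a_k-b_k\ge2C$. Since $a_k>sb_k-1$, both conditions hold as soon as $b_k\ge X=\max\{t,\,(2C+1)/(s-1)\}$. Hence $b_{k-2}\le X$, and so $a_k$ and $b_k$ are bounded by a polynomial in $t$ and $C$. They can be found in polynomial time, because a rational can be compared with $s$ by means of its minimal polynomial and a fixed isolating interval. Lemmas 1, 2 and 3 now prove hardness.

For the second claim, shift the tasks of a schedule left until each starts at time 0 or at the end of another task. This shows that $T_{opt}=x+y/s$ for some integers $x,y\ge0$. Suppose the 3-Partition instance is unsolvable, and put $z=H-x$. Then
$$0<T_{opt}-H=(y-sz)/s.$$
If $z\le0$, this difference is at least $1/s$. Otherwise $1\le z\le H$ and (4) applies. In both cases $T_{opt}\ge H+\delta$, where $\delta=\kappa/(sH^{D-1})$.

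The value $\delta$ does not depend on the padding $P$, while $n\ge P$. A polynomially large $P$ therefore gives $n^{-\varepsilon}<\delta$. An algorithm with error $n^{-\varepsilon}$ then returns a makespan below $H+\delta$ exactly for the solvable instances. ∎

## 3 Time Efficiency of Round-Based Schedules

Theorem 1 leaves room for an additive error of $1/s$. We show next that no round-based algorithm achieves it, whatever its running time. Until Section 3.1, $s\ge2$ is an integer.

As an example, let $s=3$ and take three chains numbered 0, 1, 2. In two rounds the fast processor can serve them in the order $1,0,0\mid2,2,1$. Each chain receives two fast tasks and has time for one slow task. However, the slow task of chain 1 must lie within $[1/3,\,5/3]$, which contains no round. Repeating this pattern makes the loss accumulate.

**Theorem 3.** For every integer $s\ge3$ there is an instance on which every round-based schedule has makespan at least $T_{opt}+1$.

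**Proof.** Let $h=3s$ and $q=(s-1)h$. Take $r=sh$ chains of length $q+s-2$, and one slow processor for each chain.

We first show that $T_{opt}\le q$. Divide the chains into $h$ groups of $s$ chains, and give each group $s-1$ consecutive rounds. Number the chains of a group $0,\dots,s-1$ and its rounds $1,\dots,s-1$. In round $j$, the fast processor serves chain $j$ for the first $j$ ticks and chain $j-1$ for the other $s-j$ ticks.

Each chain receives $s-1$ fast tasks. A chain served in two rounds is free for time $1+1/s$ between them, and runs one slow task there. Every chain also runs a slow task in each round of $[0,q]$ in which it is not served. So each chain receives $q-1$ slow tasks and finishes by time $q$.

Now suppose that a round-based schedule has makespan below $q+1$. Its slow tasks lie in the first $q$ rounds. It has at most $sq+s-1$ fast tasks, of which at most $s-1$ run after time $q$. A chain with fast tasks in exactly $d$ of the first $q$ rounds needs at least $s-2+d$ fast tasks. In particular every chain needs at least one. There are three kinds of chains.

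1. At most $s-1$ chains run after time $q$. Each needs at least $s-2$ fast tasks.
2. Any other chain with $d=1$ needs $s-1$ fast tasks within one round. Since $2(s-1)>s$, there are at most $q$ such chains.
3. Every remaining chain needs at least $s$ fast tasks.

The number of fast tasks is thus at least
$$sr-q-2(s-1)=sq+h-2(s-1)=sq+s+2,$$
a contradiction. ∎

So Theorem 5 of [2] fails for every integer $s\ge3$. The error of "Remnants" itself can be much larger than 1. In each round it gives $s$ tasks to the fast processor, taking the longest remaining chains first and exhausting each before it moves to the next. If there are enough slow processors, every other unfinished chain advances by one task.

**Theorem 4.** For every positive multiple $h$ of 4 there is an instance with $s=100h$ and $T_{opt}\le h+1$ on which "Remnants" has makespan greater than $5h/4$.

**Proof.** Take $s$ chains of length $2h$ and $s$ slow processors. In each of the first $h$ rounds, the fast processor can run $h$ tasks from each of 100 new chains. Every chain runs slow tasks in its other $h$ rounds among the first $h+1$. Hence $T_{opt}\le h+1$.

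In "Remnants", call a chain *fresh* while it has had no fast task. After $k<2h$ rounds, a fresh chain has $2h-k$ tasks left. Within a round, the fast processor finishes every chain that it serves, except possibly the last. So it serves at most $s/(2h-k)+1$ fresh chains in round $k+1$. In the first $K=5h/4$ rounds it serves at most
$$K+\sum_{k=0}^{K-1}\frac{s}{2h-k}\le\frac{s}{80}+s\ln\frac83<s$$
distinct chains. Some chain is therefore still fresh, and unfinished, at time $K$. ∎

We now show that the value 1 in Theorem 3 is exact. Sort the chains so that $l_1\ge\dots\ge l_r$.

**Lemma 4.** The integer $Q=\lfloor T_{opt}\rfloor+1$ satisfies
$$l_1+\dots+l_j\le(Q-1)\min(j,m)+Q(s-1)\qquad(j=1,\dots,r). \tag{5}$$

**Proof.** An optimal schedule uses only ticks $1,\dots,Qs-1$. Mark the $Q-1$ ticks whose numbers are multiples of $s$. During a marked tick, at most $\min(j,m)$ tasks of the first $j$ chains are running. Every slow task covers a marked tick. Any task that covers no marked tick is therefore a fast task in one of the $Q(s-1)$ unmarked ticks. ∎

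The algorithm "Fill-Holes" below uses McNaughton's wrap-around rule [16]. It also joins idle intervals of several processors into one composite processor, an idea from preemptive scheduling [9].

> **Algorithm 1: "Fill-Holes"**
>
> 1. Find the least positive integer $Q$ that satisfies (5).
> 2. Let $N=\min(m-1,\,|\{i:l_i>Q\}|)$. Call chains $1,\dots,N$ *main*, and give each a private slow processor.
> 3. Hand out ticks $1,2,\dots$ of the fast processor to the main chains in turn. Chain $i$ stops when $f_i-d_i=l_i-Q$, where $f_i$ counts its ticks and $d_i$ counts the rounds that contain them. It uses its private processor in the other rounds of $[0,Q]$.
> 4. Let $x=\sum_i f_i$ and $\tau=\lfloor x/s\rfloor$. Form a *composite processor*. Its slots are one idle private processor in each of rounds $1,\dots,\tau$, followed by ticks $x+1,\dots,Qs$ of the fast processor.
> 5. List the $Q$ slots of each unused slow processor, one processor after another, and then the slots of the composite processor. Fill the list with the remaining chains, one after another.

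**Theorem 5.** For every integer $s\ge2$, "Fill-Holes" finds in polynomial time a round-based schedule of makespan at most $\lfloor T_{opt}\rfloor+1$.

**Proof.** By Lemma 4 it is enough to show that all tasks are scheduled feasibly within $[0,Q]$.

In Step 3, $f_i-d_i$ starts at 0, grows by 0 or 1 per tick, and is unbounded, so it reaches its target. Suppose $N\ge1$, and let $R=\lceil x/s\rceil$ and $L=l_1+\dots+l_N$. Consecutive main chains share at most one round, so $\sum_i d_i\le R+N-1$. Therefore
$$L=NQ+x-\sum_i d_i\ge(Q-1)N+x-(R-1).$$
With (5) this gives $x-(R-1)\le Q(s-1)$. Since $x>(R-1)s$, we get $R\le Q$. Step 3 thus stays within $[0,Q]$, and main chain $i$ receives $f_i+Q-d_i=l_i$ slots.

In each of rounds $1,\dots,\tau$ some main chain uses the fast processor and leaves its private processor idle. So the composite processor exists. Its $\tau+Qs-x$ slots do not overlap in time, and its $j$-th slot ends by time $j$.

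Since $\tau\ge R-1$, we have $L\ge(Q-1)N+x-\tau$. This also holds for $N=0$. By (5) with $j=r$,
$$n-L\le(Q-1)(m-1-N)+(\tau+Qs-x)-1,$$
so the list in Step 5 is long enough.

If $N=m-1$, the list contains only the composite processor, and no chain overlaps itself. Otherwise every remaining chain has length $l\le Q$. If such a chain is split, it takes the last $y$ slots of a slow processor and the first $l-y$ slots of the next processor. The former start at time $Q-y$, and the latter end by time $l-y\le Q-y$. The schedule is therefore feasible. Only the slots that are used need to be generated, so the running time is polynomial. ∎

### 3.1 A configuration approach for a fixed rational speed

By Lemmas 1 and 2, our hardness results also apply to finding a shortest round-based schedule. For that problem, the irrationality assumed in Theorem 2 is necessary unless P = NP.

**Theorem 6.** For every fixed rational $s>1$, a shortest round-based schedule can be found in polynomial time.

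**Proof.** Let $s=a/b$ in lowest terms. We cut a schedule into blocks of bounded length, show that a bounded number of block types suffices, and then distribute the chains over the blocks.

*Blocks.* Take a round-based schedule. Keep the slow tasks in place and shift the fast tasks left, in order, as far as possible. Each fast task then starts at an integer time or at the end of the previous fast task. So every maximal run of back-to-back fast tasks starts at an integer, and all start and end times are multiples of $1/a$. It suffices to test each multiple $T\le n$ of $1/a$ as the makespan.

Define cuts as in Lemma 2. We claim that every cut $z$ is followed by a cut no later than $z+b$. Suppose $z+1$ is not a cut. The run through $z+1$ began no later than $z$, so one of its tasks starts at $z$. If the run has at least $a$ tasks from $z$ on, then $z+b$ is a cut. Otherwise it ends at a time $e<z+b$, and $\lceil e\rceil$ is a cut because the next run starts at an integer.

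The cuts thus divide $[0,T]$ into blocks of length at most $b$. Only the last block can have non-integer length.

*Configurations.* An *itinerary* for a block of length $h$ is a possibly empty set of non-overlapping intervals in $[0,h]$. Each interval is either a round, labelled slow, or an interval of length $1/s$ that starts at a multiple of $1/a$, labelled fast. The number of itineraries is at most a constant $K$ that depends only on $s$.

A block assigns one itinerary to each chain. Let $\nu(\pi)$ be the number of chains that receive itinerary $\pi$. The block is feasible exactly when at most one fast interval and at most $m-1$ slow intervals are in progress at any time. These conditions, together with $\sum_\pi\nu(\pi)=r$, are linear in $\nu$. We call a feasible pair $(h,\nu)$ a *configuration*.

A *solution* is a collection of feasible blocks of total length $T$, at most one of them of non-integer length, that gives each chain $i$ at least $l_i$ intervals. Any solution yields a round-based schedule: concatenate the blocks with the non-integer one last, and discard surplus intervals.

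*Few configurations suffice.* We adapt the parity argument of Eisenbrand and Shmonin [4], also used in [8]. Choose a solution that minimizes the sum of $\|\nu\|_2^2$ over its blocks. Suppose two blocks of equal length have vectors $\nu\ne\nu'$ that agree modulo 2.

Form a multigraph on the itineraries, with one edge per chain joining its itineraries in these two blocks. Counting loops twice, the degree of $\pi$ is $\nu(\pi)+\nu'(\pi)$, which is even. So the edges can be oriented with in-degree equal to out-degree at every vertex. Give each chain the tail of its edge in the first block and the head in the second.

Every chain keeps its total number of intervals. Both blocks now have the vector $(\nu+\nu')/2$, which is feasible by linearity. The sum of squares has decreased, a contradiction. Hence the solution uses at most $2^K$ configurations of each length, and at most $(b+1)2^K$ in all.

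*Distributing the chains.* Enumerate the configurations $(h_c,\nu_c)$ and their numbers of blocks $N_c\le n+1$, with total length $T$ and at most one block of non-integer length. There are polynomially many choices. For each choice, look for integers $y_{ic\pi}\ge0$ such that
$$\sum_\pi y_{ic\pi}=N_c,\qquad \sum_i y_{ic\pi}=N_c\,\nu_c(\pi),\qquad \sum_{c,\pi}|\pi|\,y_{ic\pi}\ge l_i. \tag{6}$$
A solution provides such integers, by counting how often chain $i$ receives $\pi$ in blocks of configuration $c$.

System (6) is solved by dynamic programming over the chains. The state consists of the partial sums $\sum_{i\le j}y_{ic\pi}$. It has a bounded number of coordinates, each at most $r(n+1)$, and each chain has polynomially many choices.

Conversely, suppose (6) holds, and fix $c$. Join chain $i$ to itinerary $\pi$ by $y_{ic\pi}$ parallel edges. Split each $\pi$ into $\nu_c(\pi)$ vertices of degree $N_c$. The result is an $N_c$-regular bipartite multigraph. By König's edge-colouring theorem it decomposes into $N_c$ perfect matchings, which can be found in polynomial time. Each matching is a block of configuration $c$, and these blocks together form a solution. ∎

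An instance with $n=(m-1)H+\lfloor sH\rfloor$ tasks can finish by an integer time $H$ only in a round-based schedule. By (1), the instances of Theorem 2 have this form. Combining Theorem 6 with the proof of Theorem 2, we get:

**Corollary 1.** Fix an algebraic number $s>1$. Each of the following problems is solvable in polynomial time if $s$ is rational, and is strongly NP-hard otherwise:

1. Find a shortest round-based schedule.
2. Given an integer $H$ and an instance with exactly $(m-1)H+\lfloor sH\rfloor$ tasks, decide whether $T_{opt}\le H$.

## 4 Conclusions and Future work

Changing the speed of one processor makes the scheduling of chains of unit tasks strongly NP-hard. This holds for speeds arbitrarily close to 1, and for every fixed irrational algebraic speed. The packing problem behind the reduction resembles bin packing with splittable items and a limit on the number of pieces [3, 5]. Here the bins are not part of the input and arise from the arithmetic of $s$. For the speeds $s=\sqrt h$ of [11], with a fixed integer $h\ge2$ and assuming P ≠ NP, a shortest round-based schedule can be found in polynomial time exactly when $h$ is a perfect square.

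For integer $s\ge3$, the best additive guarantee of round-based algorithms is exactly 1. For unrestricted polynomial algorithms with integer $s$ in the input, it lies between $1/s$ and 1 unless P = NP. We have not determined whether an algorithm that abandons rounds can attain the bound $T_{opt}+1/s$ proposed in [2]. We also leave open the complexity of unrestricted schedules for a fixed rational speed, which is a special case of $Q\mid chains,\,p_j=1\mid C_{\max}$ in the notation of [10].
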